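\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{{\rm e}}
\newcommand{\im}{{\rm i}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Kcal}{{\mathcal K}}
\newcommand{\Lcal}{{\mathcal L}}
\newcommand{\Ycal}{{\mathcal Y}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A white noise law for learning portfolio values and all other linear quantities from noiseless samples}
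\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately any linear quantity of a payoff can be learned from its exact values in $n$ independent scenarios. For payoffs of H\"older smoothness $s$ on $\R^d$, the minimax error of every Hilbert space valued linear quantity equals its minimax error in Gaussian white noise of level $n^{-1/2-s/d}$, up to constants that do not depend on the quantity. This law holds if and only if $d\ge3$ or $s<d/2$. It covers unbounded payoffs and importance sampling, and it expresses the optimal error through a deterministic convex problem. The optimal error is attained by an explicit estimator, and also by a single kernel ridge regression with a suitable kernel. Sharp rates for value processes, sensitivities and hedges follow.
\end{abstract}

\section{Introduction}\label{secintro}

Banks and insurers value their portfolios by simulation. They generate scenarios, run a cash flow model on each of them, and extract prices, future values, sensitivities and hedges from the results. Each run is expensive. A basic question is therefore how small the error can be made with a given number of runs.

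We adopt the setting of Boudabsa and Filipovi\'c \cite{BF}. A stochastic driver $X=(X_1,\dots,X_T)$ with independent components takes values in $\R^d$, has risk-neutral law $\Q$, and generates a filtration $\Fcal_t$. We write $d_t$ for the dimension of $(X_1,\dots,X_t)$, so that $d_0=0$ and $d_T=d$. A portfolio with discounted payoff $f:\R^d\to\R$ has the value process
\begin{equation}\label{eqV}
V_t=\E_\Q[f(X)\mid\Fcal_t],\quad t=0,\dots,T.
\end{equation}
The data are the values of $f$ at i.i.d.\ scenarios $\bm X=(X^{(1)},\dots,X^{(n)})$, drawn from a sampling measure $\widetilde\Q$ with Lebesgue density $q$. A typical example is a max-call in the Black--Scholes model. There $\Q$ is Gaussian, and $f$ is locally Lipschitz with exponential growth.

The method of \cite{BF} is of regress-later type. It fits $f$ by kernel ridge regression and takes conditional expectations of the fit. Its error at all dates is then bounded by the error of the fit. In the experiments of \cite{BF}, the error at $t=1$ is on average ten times smaller than that. It is also smaller than the error of the regress-now method, which regresses $f(X)$ directly on the low-dimensional variable $X_1$. The explanation suggested in \cite{BF} for the second finding is that regress-later works with noiseless data.

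How much information do noiseless data carry? We answer this for all linear quantities at once. Let $f$ range over a H\"older ball of smoothness $s$, and let $A$ be a linear map of $f$ with values in a Hilbert space. We prove that estimating $Af$ from the $n$ exact values is as hard as estimating it from
\begin{equation}\label{eqWN}
dY(x)=f(x)\,dx+\eps(x)\,dW(x),
\end{equation}
where $W$ is Gaussian white noise on $\R^d$. For bounded payoffs, and wherever $nq(x)\ge1$, the noise level is $\eps(x)=(nq(x))^{-1/2-s/d}$. The two minimax errors agree up to constants that depend on neither $A$ nor $n$. Both are of the order of the value of a regularized projection problem that involves no sample.

This law holds if and only if $d\ge3$ or $s<d/2$. In the remaining cases, pairs of sample points that happen to be very close carry more information than \eqref{eqWN} does. We also prove that the estimator of \cite{BF} is optimal for every $A$ whenever the law holds, provided that its kernel is suitably chosen.

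The law turns questions about optimal simulation into short deterministic calculations. For the value process it shows that $n$ noiseless scenarios are worth $n^{1+2s/d}$ noisy ones. It gives the optimal errors of sensitivities and hedges in the same way. Since it is uniform in $A$, it also shows how the error depends on the time to maturity.

Previous results on i.i.d.\ function values treat specific operators. Krieg, Novak and Sonnleitner \cite{KNS} find the optimal rates for approximation and integration of Sobolev functions, the latter going back to Bakhvalov \cite{Bak} for freely chosen points. See also \cite{KK} and the survey \cite{KU}. Blanchet, Chen, Lu and Ying \cite{BCLY} determine the rate for the integral of a H\"older function at all polynomial noise levels, and \cite{DNPPS} connect noisy and noiseless rates for the recovery of the function itself. Parametric integration with freely chosen points is studied in \cite{HS,Hei}. The two regression methods were introduced in \cite{GY}, and convergence rates for regress-later and its variants appear in \cite{BPS,BS}. We know of no earlier result that determines the error of noiseless i.i.d.\ sampling for an arbitrary linear operator, or that exhibits the critical dimension.

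In statistics, regression with a fixed noise level is asymptotically equivalent to white noise under smoothness conditions \cite{BL,Rei}. These results rest on the observation noise, which is absent here. Within the white noise model, linear estimators are known to be minimax up to a constant for linear functionals \cite{Don} and for diagonal losses on hyperrectangles \cite{DLM}. Juditsky and Nemirovski \cite{JN} treat general quadratic losses up to a logarithm, and we borrow their idea of obtaining a prior from semidefinite duality. Our result on kernels is in the spirit of \cite{PWX}, who optimize a ridge penalty for noisy observations of a signal in an ellipsoid. Our upper bound combines learned control variates, as in \cite{OGC,KNS}, with the multilevel residual correction of Krieg \cite{Kri}. Our lower bound uses a Hellinger form of the van Trees inequality \cite{GL}. Its main new ingredient is Lemma~\ref{lemhide}, which in effect assigns a finite Fisher information to a noiseless sample.

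We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants $c,C>0$ depend only on $s$, $d$, and the constant $L$ and wavelet basis fixed below. The symbol $\|\cdot\|$ stands for a Euclidean or Hilbert space norm, and $\preceq$ for the order of symmetric matrices.

Section~\ref{secapprox} sets up the projection problem. Section~\ref{secsample} states the white noise law and its converse. Section~\ref{seccomp} gives the explicit estimator, and Section~\ref{seckernel} treats kernel ridge regression. Section~\ref{secex} applies the results to valuation and hedging, and Section~\ref{secconc} closes with open questions. Wavelet facts are in Appendix~\ref{secwav} and the proofs are in Appendix~\ref{secproofs}.

\section{Approximation}\label{secapprox}

We call a measurable function $u:\R^d\to(0,\infty)$ \emph{moderate}, with constant $L$, if $u(x)\le Lu(y)$ whenever $\|x-y\|_\infty\le1$. Then $u$ and $1/u$ grow at most exponentially. We assume that the sampling density $q$ and a growth weight $\omega$ are moderate with constant $L$. Examples are logistic or Student densities $q$, and $\omega(x)=\e^{c\|x\|}$. The pricing measure $\Q$ is not restricted.\footnote{A Gaussian sampling density is not moderate. For independent centered coordinates, it becomes moderate after the change of variables $x_i\mapsto x_i(1+x_i^2)^{1/2}$, which preserves the filtration. The general theorems then apply, with smoothness measured in the new variables.}

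Fix $s>0$ and an orthonormal basis $\{\psi_\nu\mid\nu\in\Lambda\}$ of $L^2(\R^d)$ of compactly supported tensor product wavelets, as described in Appendix~\ref{secwav}. The wavelet $\psi_\nu$ has level $j_\nu\ge0$ and position $x_\nu$. Our class of payoffs is
\[
\Ccal=\Big\{\sum_{\nu}\theta_\nu\psi_\nu\ \Big|\ |\theta_\nu|\le\tau_\nu\text{ for all }\nu\Big\},\qquad \tau_\nu=\omega(x_\nu)2^{-j_\nu(s+d/2)}.
\]
For $\omega=1$ this is the unit ball of the H\"older--Zygmund space of order $s$, in an equivalent norm. In general, $\Ccal$ contains a fixed multiple of every function whose local H\"older norm is bounded by $\omega$. The max-call is covered with $s=1$.

\begin{definition}
A \emph{linear quantity} is a linear map $A$ from $\spn\Ccal$ to a separable Hilbert space $G$ such that $Af_m\to0$ whenever $f_m\in\Ccal$ and $f_m\to0$ pointwise. We set $\|A\|_\Ccal=\sup_{f\in\Ccal}\|Af\|$.
\end{definition}

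If $\omega\in L^2_\Q$, then every bounded operator on $L^2_\Q$ is a linear quantity. This includes $f\mapsto V_t$. Point values of derivatives of order less than $s$ are further examples.

Our main interest is in exact payoff values. It costs little to allow also for an observation noise of size $\sigma\ge0$, so we include it. For $m>0$ we define the local spacing of $m$ sample points and the local size of the unresolved part of an observation by
\[
h_m(x)=\min\{1,(mq(x))^{-1/d}\},\qquad \varsigma_m(x)^2=\omega(x)^2\big(h_m(x)^{2s}+\sigma^2\big).
\]
The noise level in \eqref{eqWN} is
\begin{equation}\label{eqeps}
\eps(x)^2=\frac{\varsigma_n(x)^2}{nq(x)}.
\end{equation}
These three functions are moderate, with constants that depend only on $s$, $d$ and $L$.

We approximate $A$ by integral operators $Bf=\int f(x)b(x)\,dx$ and consider the convex problem
\begin{equation}\label{eqrho}
\rho_n(A)^2=\inf_b\Big(\|A-B\|_\Ccal^2+\int\eps(x)^2\|b(x)\|^2\,dx\Big).
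\end{equation}
The infimum is over all compactly supported $b\in L^2(\R^d;G)$. By truncation, it does not change if we admit all measurable $b$ with $\int\omega\|b\|\,dx<\infty$. The objective in \eqref{eqrho} is the worst-case mean squared error of the estimator $\int b\,dY$ in the model \eqref{eqWN}.

Every choice of $b$ bounds $\rho_n(A)$ from above. Test functions bound it from below.

\begin{lemma}\label{lemtest}
Let $u_1,\dots,u_K$ have disjoint supports. Assume that $\sum_l\pm u_l\in\Ccal$ for all choices of signs, and that $\int u_l^2\eps^{-2}dx\le1$ for all $l$. Then $\sum_l\|Au_l\|^2\le2\rho_n(A)^2$.
\end{lemma}

\section{Sample estimation}\label{secsample}

We observe the sample $\bm X$ and the values
\begin{equation}\label{eqdata}
Y^{(i)}=f(X^{(i)})+\sigma\omega(X^{(i)})\eta_i,\quad i=1,\dots,n,
\end{equation}
where the $\eta_i$ are i.i.d.\ standard Gaussian and independent of $\bm X$. The noiseless case is $\sigma=0$. The minimax error is defined by
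\[
e_n(A)^2=\inf_{\widehat A}\sup_{f\in\Ccal}\E\|Af-\widehat A\|^2,
\]
where $\widehat A$ ranges over all measurable functions of the observations. We define $e_n^W(A)$ in the same way for the white noise observation \eqref{eqWN}, with noise level \eqref{eqeps}. The following theorem is our main result.

\begin{theorem}[White noise law]\label{thmmain}
Assume that
\begin{equation}\label{eqcond}
d\ge3\quad\text{or}\quad s<d/2.
\end{equation}
Then, for every linear quantity $A$, every $n\ge1$ and every $\sigma\ge0$,
\[
e_n(A)\asymp e_n^W(A)\asymp\rho_n(A).
\]
Without \eqref{eqcond}, we still have $e_n(A)\lesssim e_n^W(A)\asymp\rho_n(A)$.
\end{theorem}

Condition \eqref{eqcond} cannot be weakened.

\begin{theorem}\label{thmconverse}
Let $\sigma=0$, $d\le2$ and $s\ge d/2$. For any moderate $q$ and $\omega$ there exist nonzero linear quantities $A_n$, with values in $\R^2$, such that $e_n(A_n)/e_n^W(A_n)\to0$ as $n\to\infty$.
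\end{theorem}

\begin{remark}
Condition \eqref{eqcond} says that $\|x\|^{-2\min\{s,1\}}$ is integrable at the origin. It arises as follows. The part of $f$ that varies on the scale $h_n$ cannot be resolved and acts as noise. For two sample points at distance $\delta h_n$, this noise cancels in the difference of the two values up to a factor $\delta^{\min\{s,1\}}$. Such a pair is $\delta^{-2\min\{s,1\}}$ times as informative as a typical one. The law holds exactly when this gain has a finite mean.
\end{remark}

\begin{remark}
Theorem~\ref{thmmain} compares minimax errors. It does not assert that the two experiments are equivalent in the sense of Le Cam, and for $\sigma=0$ they are not. One exact value distinguishes $f=0$ from any strictly positive $f$, however small.
\end{remark}

\section{Computation}\label{seccomp}

We now construct an estimator that attains the error $\rho_n(A)$. It is linear in the data and requires no matrix inversion once $b$ is given.

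For a constant $M\ge1$ and $m=1,2,4,\dots$, we define the finite sets and kernels
\[
\Lambda_m=\{\nu\mid M2^{j_\nu d}\le mq(x_\nu),\ \sigma2^{j_\nu s}\le1\},\qquad k_m(x,y)=\sum_{\nu\in\Lambda_m}\psi_\nu(x)\psi_\nu(y).
\]
We start from $f_{1/2}=0$. Stage $m$ takes $m$ fresh observations and sets
\begin{equation}\label{eqpilot}
f_m=f_{m/2}+\frac1m\sum_i\frac{Y^{(i)}-f_{m/2}(X^{(i)})}{q(X^{(i)})}\,k_m(\cdot,X^{(i)}).
\end{equation}
The pilot estimator is $\widehat f=f_m$ for the largest $m\in\{1/2,1,2,\dots\}$ with $2m-1\le n/2$. This $m$ satisfies $n/8<m\le n$. With the remaining $n'\ge n/2$ observations we form
\begin{equation}\label{eqAb}
\widehat A_b=A\widehat f+\frac1{n'}\sum_i\frac{Y^{(i)}-\widehat f(X^{(i)})}{q(X^{(i)})}\,b(X^{(i)}).
\end{equation}

\begin{theorem}\label{thmupper}
There is a constant $M$ such that, for every linear quantity $A$ and every $b$ as in \eqref{eqrho},
\[
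\sup_{f\in\Ccal}\E\|Af-\widehat A_b\|^2\lesssim\|A-B\|_\Ccal^2+\int\eps^2\|b\|^2dx.
\]
\end{theorem}

The pilot does not depend on $A$. It is a finite sum of products of univariate functions. For a driver with independent coordinates, its value process therefore reduces to one-dimensional integrals that can be tabulated in advance.

\section{Optimal kernels}\label{seckernel}

Let $\sigma=0$. Given a kernel $k$ with reproducing kernel Hilbert space $\Hcal$ and a parameter $\lambda>0$, the estimator $f_{\bm X}$ of \cite{BF} is the solution of
\begin{equation}\label{eqKRR}
\min_{g\in\Hcal}\Big(\frac1n\sum_{i=1}^n\frac{(f(X^{(i)})-g(X^{(i)}))^2}{w(X^{(i)})}+\lambda\|g\|_\Hcal^2\Big),
\end{equation}
where $w=d\widetilde\Q/d\Q$. We assume that $w$ is positive and locally bounded. The next theorem shows that the stages and the correction term of Section~\ref{seccomp} can be absorbed into the kernel.

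\begin{theorem}\label{thmkernel}
Let $A\ne0$ be a linear quantity and $n\ge1$. For every sufficiently small $\lambda>0$ there exists a kernel $k$, with $k(x,x)\lesssim\omega(x)^2$, such that
\[
\sup_{f\in\Ccal}\E\|Af-Af_{\bm X}\|^2\lesssim\rho_n(A)^2.
\]
Under \eqref{eqcond}, the plug-in estimator $Af_{\bm X}$ is thus minimax up to a constant.
\end{theorem}

The kernel depends on $A$, $n$ and $\lambda$, but not on $f$ or on the sample. We obtain it as the maximizer of a concave functional, not in closed form.

\begin{remark}\label{remdates}
One kernel serves all dates. Let $\omega\in L^2_\Q$ and $A_tf=V_t$. The quantity $A=(A_t/\rho_n(A_t))_{t=0}^T$ satisfies $\rho_n(A)^2\le T+1$. With its kernel, the martingale $V_{\bm X,t}=\E_\Q[f_{\bm X}(X)\mid\Fcal_t]$ has mean squared $L^2_\Q$-error $\lesssim(T+1)\rho_n(A_t)^2$ for every $t$.
\end{remark}

\section{Examples}\label{secex}

In this section $\Q$ is the standard Gaussian measure on $\R^d$, as in the Black--Scholes model. We let $\sigma=0$ and assume \eqref{eqcond}. Constants may now also depend on $q$ and $\omega$.

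We first fix $t$ and split $x=(x',x'')\in\R^{d_t}\times\R^{d-d_t}$ into past and future.

\begin{corollary}\label{corvalue}
Let $\Phi$ be a measurable function of $x''$ with at most exponential growth, not almost everywhere zero. Let $\alpha\in\N_0^{d_t}$ with $|\alpha|<s$. Define $Af\in L^2_\Q$ by $Af(x')=\partial^\alpha_{x'}\E_\Q[\Phi(X'')f(x',X'')]$. Then, with constants that also depend on $\Phi$,
\[
e_n(A)\asymp\big(n^{1+2s/d}\big)^{-\frac{s-|\alpha|}{2s+d_t}}.
\]
\end{corollary}

The case $\Phi=1$ gives $V_t$ and its sensitivities. The optimal error of $V_t$ is
\begin{equation}\label{eqrate}
n^{-\frac{s}{2s+d_t}\left(1+\frac{2s}d\right)}.
\end{equation}
For $t<T$ this is of smaller order than the error $n^{-s/d}$ of the best fit of $f$.

The rate \eqref{eqrate} is also out of reach for regress-now methods, which sample from $\Q$ and retain only the pairs $(X',f(X))$. Indeed, let $t<T$ and $\omega(x)\ge1+\|x\|$. Then $\Ccal$ contains $v(x')+cx_d$ for all $v$ in a H\"older ball. These payoffs produce a Gaussian regression problem, whose optimal rate is $n^{-s/(2s+d_t)}$ by \cite{Sto}. In the worst case over $\Ccal$, regress-later with the kernel of Remark~\ref{remdates} thus beats regress-now, however large $d$ is compared with $d_t$.

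For $0<d_t<d$, independence of the scenarios has a price. On a cube and for integer $s$, freely chosen random points achieve the larger exponent $\min\{s/d_t,\,(2s+d-d_t)/(2d)\}$, up to logarithms \cite{HS}. No such polynomial loss occurs for integration or approximation \cite{KNS}.

Corollary~\ref{corvalue} also covers hedging. Let $R_t$ be the vector of discounted stock returns over $[t-1,t]$, which is a centered function of $X_t$, and assume that its covariance matrix is invertible. The $\Q$-variance optimal amounts to invest are $\operatorname{Cov}_\Q(R_t)^{-1}\E_\Q[R_tf(X)\mid\Fcal_{t-1}]$. Hence the hedge of $V_t$ can be learned at the rate of $V_{t-1}$, which is faster than the rate of $V_t$ itself.

Our second example uses the uniformity of Theorem~\ref{thmmain} in $A$. Let $\xi$ be a standard Brownian motion in $\R^d$ under $\Q$. Consider a European payoff $f(\xi_1)$, and let $A_tf=\E_\Q[f(\xi_1)\mid\xi_t]\in L^2_\Q$ be its value at time $t$.

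\begin{corollary}\label{cormaturity}
Uniformly in $t\in[0,1]$ and $n\ge1$,
\[
e_n(A_t)\asymp n^{-s/d}\min\big\{1,\ n^{-1/2}(1-t)^{-d/4}\big\}.
\]
\end{corollary}

At any fixed time before maturity, the whole value function can thus be learned at the same rate as the price. The slow rate of the payoff prevails only within a time of order $n^{-2/d}$ of maturity.

\section{Conclusion}\label{secconc}

Under \eqref{eqcond}, and only then, exact values at independent scenarios are as informative about every linear quantity of a H\"older payoff as the white noise observation \eqref{eqWN}. The optimal error is given by \eqref{eqrho}, and kernel ridge regression with a suitable kernel attains it.

Our statements concern the worst case over $\Ccal$, and our constants grow with $d$. It remains open how small they can be made for payoffs with additional structure. Two further questions are the correct replacement of \eqref{eqrho} when \eqref{eqcond} fails, and the extension of the law to norms that are not Hilbertian.

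\appendix

\section{Some facts about wavelets}\label{secwav}

We use the tensor product Daubechies basis of class $C^R$, for an integer $R>s+1$, see \cite{Dau,Mey}. Its elements are $\psi_\nu(x)=2^{jd/2}\psi^e(2^jx-l)$, where $j=j_\nu\ge0$, $l\in\Z^d$, $e\in\{0,1\}^d$, and $x_\nu=2^{-j}l$. The scaling function $\psi^0$ occurs only for $j=0$. The other $\psi^e$ are orthogonal to polynomials of degree less than $R$. We write $P_\Gamma$ for the coordinate projection onto the wavelets with indices in $\Gamma\subset\Lambda$.

Each point $x$ lies in the supports of a bounded number of wavelets of each level. For these, $\|x-x_\nu\|\lesssim2^{-j_\nu}$ and $|\partial^\alpha\psi_\nu|\lesssim2^{j_\nu(d/2+|\alpha|)}$ for $|\alpha|\le R$. Hence the level $j$ part $f_{[j]}$ of $f\in\Ccal$ satisfies
\begin{equation}\label{eqlevel}
|\partial^\alpha f_{[j]}|\lesssim\omega\,2^{-j(s-|\alpha|)},\quad|\alpha|\le R.
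\end{equation}
In particular $|f|\lesssim\omega$, and pointwise convergence in $\Ccal$ is the same as convergence of all coefficients. If finite sets $\Gamma_m$ increase to $\Lambda$ and $f_m\in\Ccal$, then $f_m-P_{\Gamma_m}f_m\to0$ pointwise. Therefore every linear quantity satisfies
\begin{equation}\label{eqtail}
\|A-AP_{\Gamma_m}\|_\Ccal\to0,\qquad\|A\|_\Ccal<\infty.
\end{equation}

By the $C^s$-norm we mean the sum of the sup-norms of the derivatives up to order $\lceil s\rceil-1$ and of the H\"older constants, with exponent $s+1-\lceil s\rceil$, of the highest ones. Taylor's formula and the vanishing moments give
\begin{equation}\label{eqholder}
\|f\|_{C^s(x+[-1,1]^d)}\le\omega(x)\ \text{ for all $x$}\quad\Longrightarrow\quad cf\in\Ccal.
\end{equation}

For a moderate weight $u$ and finitely many scalar or $G$-valued coefficients $\theta_\nu$,
\begin{equation}\label{eqbessel}
\int u\,\Big\|\sum_\nu\theta_\nu\psi_\nu\Big\|^2dx\lesssim\sum_\nu u(x_\nu)\|\theta_\nu\|^2.
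\end{equation}
To see this, fix a unit lattice cube, keep only the wavelets whose supports meet it, and use orthonormality. Then sum over the cubes. Each wavelet is kept a bounded number of times.

Finally, the wavelet characterization of the Sobolev space $H^1$ \cite{Mey} gives
\begin{equation}\label{eqsobolev}
\int\Big\|\nabla\sum_\nu\theta_\nu\psi_\nu\Big\|^2dx\lesssim\sum_\nu4^{j_\nu}\theta_\nu^2.
\end{equation}

\section{Proofs}\label{secproofs}

We fix a smooth function $0\le\chi\le1$ with compact support in $(-1,2)^d$ and $\chi=1$ on $[0,1]^d$. We abbreviate $\bar h=n^{-1/d}$ and $\bar\eps=n^{-1/2-s/d}$. Since $q(x)\le L\widetilde\Q(x+[0,1]^d)$, the density $q$ is bounded by $L$ and vanishes at infinity. In particular the sets $\Lambda_m$ are finite.

\subsection{Two auxiliary lemmas}

Let $\Kcal$ be the set of positive semidefinite matrices $\Sigma=(\Sigma_{\nu\mu})_{\nu,\mu\in\Lambda}$ with $\Sigma_{\nu\nu}\le\tau_\nu^2$ for all $\nu$. Suppose that $\Sigma\in\Kcal$ vanishes outside $\Gamma\times\Gamma$ for a finite set $\Gamma$. For a linear quantity $A$ and $z\in\R^\Gamma$ we define
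\[
\|A\|_\Sigma^2=\sum_{\nu,\mu}\Sigma_{\nu\mu}\langle A\psi_\nu,A\psi_\mu\rangle,\qquad \bar F_z=\sum_{\nu\in\Gamma}(\Sigma^{1/2}z)_\nu\psi_\nu.
\]
Then $\|A\|_\Sigma^2=\sum_\mu\|A\bar F_{e_\mu}\|^2$ for the standard basis $(e_\mu)$ of $\R^\Gamma$. For Gaussian $z$, the function $\bar F_z$ need not lie in $\Ccal$. We replace it by
\[
F_z=\frac12\sum_{\nu\in\Gamma}\tau_\nu\,\e^{\Sigma_{\nu\nu}/(2\tau_\nu^2)}\sin\big((\Sigma^{1/2}z)_\nu/\tau_\nu\big)\,\psi_\nu.
\]
The last part of the next lemma is a form of the little Grothendieck theorem \cite{Pis}.

\begin{lemma}\label{lemsine}
Let $Z$ be standard Gaussian in $\R^\Gamma$, and let $z,\beta\in\R^\Gamma$.
\begin{enumerate}
\item $F_z\in\Ccal$, and the coefficients of $F_{z+\beta}-F_z$ are bounded in modulus by those of $\bar F_\beta$.
\item The derivative of $z\mapsto F_z$ in direction $\beta$ satisfies $\E[\partial_\beta F_Z]=\bar F_\beta/2$.
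\item $\|A\|_\Sigma^2\le4\E\|AF_Z\|^2\le4\|A\|_\Ccal^2$ for every linear quantity $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $\e^{1/2}\le2$. Part 2 follows from $\E\cos((\Sigma^{1/2}Z)_\nu/\tau_\nu)=\e^{-\Sigma_{\nu\nu}/(2\tau_\nu^2)}$. Gaussian integration by parts now gives $\E[Z_\mu AF_Z]=A\bar F_{e_\mu}/2$. Part 3 is then Bessel's inequality for the orthonormal variables $Z_\mu$.
\end{proof}

\begin{lemma}\label{lemdual}
For every linear quantity $A$ there exist a finite set $\Gamma$ and $\Sigma\in\Kcal$, vanishing outside $\Gamma\times\Gamma$, such that $\rho_n(A)\lesssim\|A\|_\Sigma$ and
\begin{equation}\label{eqlip}
\int(F_{z+\beta}-F_z)^2\eps^{-2}dx\lesssim\|\beta\|^2,\quad z,\beta\in\R^\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\rho=\rho_n(A)>0$. By \eqref{eqtail} there is a finite $\Gamma$ with $\|A-AP_\Gamma\|_\Ccal\le\rho/2$. We identify $\theta\in\R^\Gamma$ with $\sum_\nu\theta_\nu\psi_\nu$. Let $H=(\langle A\psi_\nu,A\psi_\mu\rangle)_{\nu,\mu\in\Gamma}$ and $D=\diag(\eps(x_\nu)^2)_{\nu\in\Gamma}$. Let $\Sigma$ maximize $\tr(H\Sigma)=\|A\|_\Sigma^2$ subject to $0\preceq\Sigma\preceq D$ and $\Sigma_{\nu\nu}\le\tau_\nu^2$. By Lemma~\ref{lemsine} and \eqref{eqbessel}, the integral in \eqref{eqlip} is $\lesssim\|D^{-1/2}\Sigma^{1/2}\beta\|^2\le\|\beta\|^2$.

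This semidefinite program is bounded and strictly feasible. By strong duality there are a diagonal matrix $N_1\succeq0$ and a matrix $N_2\succeq0$ with
\[
H\preceq N_1+N_2,\qquad\sum_\nu(N_1)_{\nu\nu}\tau_\nu^2+\tr(N_2D)=\|A\|_\Sigma^2.
\]
The first relation yields a linear contraction $U:\R^\Gamma\oplus\R^\Gamma\to G$ with $A\theta=U(N_1^{1/2}\theta,N_2^{1/2}\theta)$. Set $b=\sum_{\nu\in\Gamma}U(0,N_2^{1/2}e_\nu)\psi_\nu$. Then $B=BP_\Gamma$ and $(A-B)\theta=U(N_1^{1/2}\theta,0)$, so that $\|AP_\Gamma-B\|_\Ccal^2\le\sum_\nu(N_1)_{\nu\nu}\tau_\nu^2$. By \eqref{eqbessel}, $\int\eps^2\|b\|^2dx\lesssim\tr(N_2D)$. Inserting this $b$ in \eqref{eqrho} gives $\rho\le\rho/2+C\|A\|_\Sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemtest}}

Fix $b$. Averaging over the signs gives $\sum_l\|(A-B)u_l\|^2\le\|A-B\|_\Ccal^2$. By the Cauchy--Schwarz inequality, $\|Bu_l\|^2$ is at most the integral of $\eps^2\|b\|^2$ over the support of $u_l$. Now sum $\|Au_l\|^2\le2\|(A-B)u_l\|^2+2\|Bu_l\|^2$ over $l$. \qed

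\subsection{Proof of Theorem~\ref{thmupper}}

\begin{lemma}\label{lempilot}
For a suitable constant $M$ and all $f\in\Ccal$, the residual $r=f-\widehat f$ and its coefficients $r_\nu$ satisfy
\[
\E[r(x)^2]\lesssim\varsigma_n(x)^2,\qquad\E[r_\nu^2]\lesssim\tau_\nu^2.
\]
If $\sigma=0$, then also $\E[r_\nu^2]\lesssim\eps(x_\nu)^2$.
\end{lemma}

\begin{proof}
We show by induction that $\E[(f-f_m)(x)^2]\le K\varsigma_m(x)^2$ for all $x$, with a constant $K\ge1$. Until $M$ and $K$ are chosen, no other constant depends on them.

If $\nu\notin\Lambda_m$, then
\begin{equation}\label{eqoutside}
2^{-j_\nu s}\le M^{s/d}h_m(x_\nu)^s+\sigma.
\end{equation}
Summing a geometric series over the levels gives $(f-P_{\Lambda_m}f)^2\le C_1M^{2s/d}\varsigma_m^2$. Since $|f|\lesssim\omega$ and $q\le L$, we can take $C_1\ge1$ so large that also $f^2\le C_1\varsigma_{1/2}^2$.

Assume the claim for $m/2$. The function $f_{m/2}$ lies in the range of $P_{\Lambda_m}$. Given the earlier stages, $f_m$ therefore has mean $P_{\Lambda_m}f$. The numerator in \eqref{eqpilot} has second moment $\lesssim K\varsigma_m(y)^2$, given $X^{(i)}=y$. Moreover, $k_m(x,y)=0$ unless $\|x-y\|\lesssim1$, and
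\[
\int k_m(x,y)^2dy=k_m(x,x)\lesssim mq(x)/M.
\]
Hence the variance of $f_m(x)$ is at most
\[
\frac{CK}m\int k_m(x,y)^2\,\frac{\varsigma_m(y)^2}{q(y)}\,dy\le\frac{C_2K}M\,\varsigma_m(x)^2,
\]
for some $C_2\ge1$. The choice $M=2C_2$ and $K=2C_1M^{2s/d}$ closes the induction.

Now let $m\asymp n$ be the last stage. For $\nu\in\Lambda_m$, the same variance bound with $\psi_\nu$ in place of $k_m(x,\cdot)$ gives
\[
\E[r_\nu^2]\lesssim\frac{\varsigma_m(x_\nu)^2}{mq(x_\nu)}\lesssim\min\{\tau_\nu^2,\eps(x_\nu)^2\},
\]
by the definition of $\Lambda_m$. For $\nu\notin\Lambda_m$ we have $|r_\nu|\le\tau_\nu$. If $\sigma=0$, then \eqref{eqoutside} and $h_n^d\le1/(nq)$ give $\tau_\nu\lesssim\eps(x_\nu)$ for these $\nu$. If $n=1$ there is no stage, and all claims follow from $r=f$ and $q\le L$.
\end{proof}

Given the pilot, $Af-\widehat A_b$ has mean $(A-B)r$. Therefore
\[
\E\|Af-\widehat A_b\|^2\le\E\|(A-B)r\|^2+\frac1{n'}\int\frac{\E[r^2]+\sigma^2\omega^2}q\,\|b\|^2dx.
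\]
By Lemma~\ref{lempilot}, the last term is $\lesssim\int\eps^2\|b\|^2dx$. For finite $\Gamma$, a fixed multiple of the matrix $(\E[r_\nu r_\mu])_{\nu,\mu\in\Gamma}$ lies in $\Kcal$. Part 3 of Lemma~\ref{lemsine} thus gives $\E\|(A-B)P_\Gamma r\|^2\lesssim\|A-B\|_\Ccal^2$. We let $\Gamma$ increase to $\Lambda$ and apply Fatou's lemma. \qed

\subsection{Proof of Theorem~\ref{thmmain}}

Theorem~\ref{thmupper} gives $e_n(A)\lesssim\rho_n(A)$, and the estimators $\int b\,dY$ give $e_n^W(A)\le\rho_n(A)$. It remains to prove the two lower bounds.

For the bound on $e_n(A)$ we add to the payoff a random component that varies on the scale $h_n$. A small change of this component can cancel any small perturbation of the payoff at all sample points. We first construct it on a single cell.

\begin{lemma}\label{lemcell}
Assume \eqref{eqcond}. There exist $\gamma\in(0,d)$ and countably many smooth functions $\phi_\iota$, with supports in $(-1,2)^d$, that have the following properties.
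\begin{enumerate}
\item For bounded $\zeta=(\zeta_\iota)$, the series $\phi[\zeta]=\sum_\iota\zeta_\iota\phi_\iota$ converges absolutely, and $\|\phi[\zeta]\|_{C^s}\lesssim\|\zeta\|_\infty$.
\item For $x\in[0,1)^d$ and finite $\Ycal\subset(-1,2)^d\setminus\{x\}$ there is a finitely supported sequence $a=a(x,\Ycal)$, depending measurably on its arguments, such that $\phi[a](x)=1$, $\phi[a]=0$ on $\Ycal$, and
\[
\|a\|_2^2\le C\prod_{y\in\Ycal}\big(C\|x-y\|^{-\gamma}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $d\ge3$, we take $\gamma=2$ and $\phi_\alpha(p)=\chi(p)(p/4)^\alpha$ for $\alpha\in\N_0^d$. Then $\|\phi_\alpha\|_{C^s}\lesssim(1+|\alpha|)^R2^{-|\alpha|}$, which is summable. Let $a$ be the coefficient sequence of the polynomial
\[
p\mapsto\prod_{y\in\Ycal}\frac{(p-y)^\top(x-y)}{\|x-y\|^2}
\]
in the monomials $(p/4)^\alpha$. The $\ell_1$-norm of the coefficients is submultiplicative, and it is at most $6\sqrt d/\|x-y\|$ for each factor. This proves part 2.

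If $d\le2$ and $s<d/2$, we take $\gamma=s+d/2\in(2s,d)$ and $\phi_{j,l}(p)=2^{-j\gamma/2}\chi(2^jp-l)$, for $j\ge0$ and $l\in\{0,\dots,2^j-1\}^d$. Level $j$ contributes $\lesssim2^{j(s-\gamma/2)}\|\zeta\|_\infty$ to the $C^s$-norm, which is summable. Let $j\ge0$ be minimal with $2\sqrt d\,2^{-j}\le\|x-y\|$ for all $y\in\Ycal$, and choose $l$ with $2^jx-l\in[0,1)^d$. Then $2^{j\gamma/2}\phi_{j,l}$ has the required values, and $\|a\|_2^2=2^{j\gamma}$. By minimality of $j$, this is at most $2^\gamma\prod_{y}(2\sqrt d/\|x-y\|)^\gamma$, because each factor in the product is at least one.
\end{proof}

The next lemma is the key step. Its second property ensures that, on average, the cancellation has no effect on any linear quantity.

\begin{lemma}\label{lemhide}
Assume \eqref{eqcond}, and let $S\subset\R^d$ be compact. There exist a countable set $J$ and a linear map $\zeta\mapsto\Xi[\zeta]$ on $\ell_\infty(J)$, given by a pointwise absolutely convergent series, such that $c\,\Xi[\zeta]\in\Ccal$ for $\|\zeta\|_\infty\le1$ and the following holds. For every bounded measurable $v$ that vanishes outside $S$ there is a random element $c_{\bm X}(v)$ of $\ell_2(J)$, linear in $v$, with
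\begin{enumerate}
\item $\Xi[c_{\bm X}(v)](X^{(i)})=v(X^{(i)})$ for all $i$, almost surely;
\item $\E[c_{\bm X}(v)]=0$;
\item $\displaystyle\E\|c_{\bm X}(v)\|_2^2\lesssim\int\frac{nq\,v^2}{\omega^2h_n^{2s}}\,dx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa\in(0,1]$. We split each cube $l+[0,1)^d$, $l\in\Z^d$, that meets $S$ into congruent dyadic cells $I=x_I+h_I[0,1)^d$ with $\kappa h_n(l)/2<h_I\le\kappa h_n(l)$. Put $I^*=x_I+h_I(-1,2)^d$. Every point lies in at most $9^d$ of the sets $I^*$. Since $nq\,h_n^d\le1$, we have $n\widetilde\Q(I^*)\le L^2(3\kappa)^d$. We fix $\kappa$ such that this is at most $1/2$. The event $\Omega_I$ that $I^*$ contains no sample point then has probability $p_I\ge1/2$.

With $\omega_I=\omega(x_I)$ and $\zeta=(\zeta_I)_I$, we define
\[
\Xi[\zeta](x)=\sum_I\omega_Ih_I^s\,\phi[\zeta_I]\Big(\frac{x-x_I}{h_I}\Big).
\]
The term of the cell $I$ vanishes outside $I^*$ and has $C^s$-norm $\lesssim\omega_I\|\zeta\|_\infty$. The bounded overlap and \eqref{eqholder} give $c\,\Xi[\zeta]\in\Ccal$ for $\|\zeta\|_\infty\le1$.

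Almost surely the sample points are distinct. For $X^{(i)}\in I$, let $\Ycal_i$ consist of the points $(X^{(i')}-x_I)/h_I$ with $i'\ne i$ and $X^{(i')}\in I^*$. Let $a_i=a((X^{(i)}-x_I)/h_I,\Ycal_i)$. We define $c_{\bm X}(v)=(c_I)_I$ by
\[
\bar c_I=\frac1{\omega_Ih_I^s}\sum_{i:X^{(i)}\in I}v(X^{(i)})\,a_i,\qquad c_I=\bar c_I-\frac{1_{\Omega_I}}{p_I}\,\E[\bar c_I].
\]
The expectation exists by the bound below. The function generated by $\bar c_I$ equals $v$ at the sample points in $I$ and vanishes at all other sample points. The correction term is active only if $I^*$ contains no sample point, so it changes none of these values. This proves property 1. Property 2 holds by construction.

On $\Omega_I$ we have $\bar c_I=0$. Hence $\E\|c_I\|_2^2=\E\|\bar c_I\|_2^2+p_I^{-1}\|\E\bar c_I\|_2^2\le3\E\|\bar c_I\|_2^2$. If $X^{(i)}\in I$, then the sum defining $\bar c_I$ has at most $1+|\Ycal_i|\le2^{|\Ycal_i|}$ terms. The Cauchy--Schwarz inequality gives
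\[
\|\bar c_I\|_2^2\le\frac1{\omega_I^2h_I^{2s}}\sum_{i:X^{(i)}\in I}v(X^{(i)})^2\,2^{|\Ycal_i|}\|a_i\|_2^2.
\]
The bound in Lemma~\ref{lemcell} is a product over the other sample points, which are independent. For $x\in I$ we obtain
\[
\E\big[2^{|\Ycal_i|}\|a_i\|_2^2\mid X^{(i)}=x\big]\le C\Big(1+2C\int_{I^*}\Big\|\frac{x-y}{h_I}\Big\|^{-\gamma}q(y)\,dy\Big)^{n-1}\lesssim1.
\]
Here we used $\gamma<d$, which makes the integral $\lesssim q(x_I)h_I^d\lesssim1/n$. Consequently $\E\|\bar c_I\|_2^2\lesssim\omega_I^{-2}h_I^{-2s}\int_Inq\,v^2dx$. Summing over the cells proves property 3.
\end{proof}

We also need some elementary facts on the Hellinger distance $\mathsf H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eqhell}
\Big(\int U\,dP'-\int U\,dP\Big)^2\le2\Big(\int U^2dP'+\int U^2dP\Big)\mathsf H(P,P')^2.
\end{equation}
The squared distance is subadditive over countable products. Translating a density $p$ on $\R$ by $a$ moves it by a squared distance of at most $a^2\int((\sqrt p)')^2$. This equals $a^2/4$ for the standard Gaussian density, and $\pi^2a^2/4$ for the density $\cos^2(\pi y/2)$ on $[-1,1]$.

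\medskip\noindent\emph{Lower bound for $e_n(A)$.}
Take $\Gamma$, $\Sigma$ and $F_z$ from Lemma~\ref{lemdual}. Apply Lemma~\ref{lemhide} with $S$ the union of the supports of the $\psi_\nu$, $\nu\in\Gamma$. Let $Z$ be standard Gaussian in $\R^\Gamma$, and let $\zeta$ have i.i.d.\ coordinates with density $\cos^2(\pi y/2)$ on $[-1,1]$. We take $\bm X$, $Z$, $\zeta$ and $\eta=(\eta_i)$ independent. For a constant $c_0>0$, the random payoff
\[
f=c_0\big(F_Z+\Xi[\zeta]\big)
\]
lies in $\Ccal$. Let $\widehat A$ be an estimator with finite worst-case error. Fix unit vectors $g\in G$ and $\beta\in\R^\Gamma$, and write $\ell(\cdot)=\langle A\,\cdot,g\rangle$. The error $U=\ell(f)-\langle\widehat A,g\rangle$ is a square-integrable function of $(\bm X,Z,\zeta,\eta)$. The same formula defines it for every bounded sequence $\zeta$.

For $\delta>0$ let $v=F_{Z+\delta\beta}-F_Z$. Split $v=v'+v''$, where $v'=v1_{\{h_n^s>\sigma\}}$. Consider the transformation that leaves $\bm X$ fixed and maps
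\[
Z\mapsto Z+\delta\beta,\qquad\zeta\mapsto\zeta-c_{\bm X}(v'),\qquad\eta_i\mapsto\eta_i-\frac{c_0\,v''(X^{(i)})}{\sigma\omega(X^{(i)})}.
\]
If $\sigma=0$, then $v''=0$ and we do not move $\eta$. By property 1 of Lemma~\ref{lemhide}, the transformation does not change the data \eqref{eqdata}, and hence it does not change $\widehat A$. So it maps $U$ to
\[
U_\delta=U+c_0\,\ell(v)-c_0\,\ell\big(\Xi[c_{\bm X}(v')]\big).
\]

By property 3 and \eqref{eqlip}, the expected squared length of the shift of $(\zeta,\eta)$, given $Z$, is at most a constant times
\begin{equation}\label{eqshift}
\int\frac{nq\,v^2}{\omega^2\max\{h_n^{2s},\sigma^2\}}\,dx\le2\int v^2\eps^{-2}dx\lesssim\delta^2.
\end{equation}
Let $P$ and $P_\delta$ be the laws of $(\bm X,Z,\zeta,\eta)$ before and after the transformation. Let $P'_\delta$ be the law of $(\bm X,Z+\delta\beta,\zeta,\eta)$. Then $\mathsf H(P,P'_\delta)\le\delta/2$. The first two components have the same law under $P'_\delta$ and $P_\delta$. Given these components, the two laws of the last two components are translates of the same product measure. Thus \eqref{eqshift} gives $\mathsf H(P'_\delta,P_\delta)\lesssim\delta$, and therefore $\mathsf H(P,P_\delta)\lesssim\delta$.

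The functional $\ell\circ\Xi$ is bounded on $\ell_2(J)$. Hence \eqref{eqshift} implies that $U_\delta\to U$ in $L^2$ as $\delta\to0$. Property 2, applied given $Z$, shows that $\ell(\Xi[c_{\bm X}(v')])$ has mean zero. By part 2 of Lemma~\ref{lemsine},
\[
\frac{\E[U_\delta]-\E[U]}\delta=\frac{c_0\,\E[\ell(v)]}\delta\to\frac{c_0}2\,\ell(\bar F_\beta).
\]
We apply \eqref{eqhell} to $P$ and $P_\delta$, divide by $\delta^2$, and let $\delta\to0$. The result is $\ell(\bar F_\beta)^2\lesssim\E[U^2]$. The supremum over all unit vectors $\beta$ yields
\[
\sum_{\mu\in\Gamma}\langle A\bar F_{e_\mu},g\rangle^2\lesssim\E\big[\langle Af-\widehat A,g\rangle^2\big].
\]
The law of $f$ does not depend on $g$. We sum over an orthonormal basis of $G$ and obtain
\[
\rho_n(A)^2\lesssim\|A\|_\Sigma^2\lesssim\E\|Af-\widehat A\|^2.
\]
The right-hand side is at most the worst-case mean squared error of $\widehat A$. This proves $\rho_n(A)\lesssim e_n(A)$.

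\medskip\noindent\emph{Lower bound for $e^W_n(A)$.}
Fix an orthonormal basis $(g_i)$ of $L^2(\R^d)$ of compactly supported functions. Observing \eqref{eqWN} amounts to observing $\int fg_i\eps^{-1}dx+\eta_i$ for all $i$, with i.i.d.\ standard Gaussian $\eta_i$. Take $f=F_Z$ and $v$ as above. The transformation $Z\mapsto Z+\delta\beta$, $\eta_i\mapsto\eta_i-\int vg_i\eps^{-1}dx$ preserves the data and maps $U$ to $U+\ell(v)$. By \eqref{eqlip}, the shift of $\eta$ has squared length $\lesssim\delta^2$. The same argument gives $\rho_n(A)\lesssim e_n^W(A)$, without using \eqref{eqcond}. \qed

\subsection{Proof of Theorem~\ref{thmconverse}}

In this proof $n$ is large, and constants may depend on $q$ and $\omega$. On any fixed compact set we have $\eps\asymp\bar\eps$. We identify $\R^2$ with the complex plane and set
\[
\kappa=\bar\eps^{-1/s},\qquad g(x)=\chi(x)\e^{\im\kappa x_1},\qquad A_nf=\int fg\,dx.
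\]
By \eqref{eqholder}, Lemma~\ref{lemtest} applies to the single function $c\bar\eps\chi(x)\cos(\kappa x_1)$. It gives $\rho_n(A_n)\gtrsim\bar\eps$. In view of Theorem~\ref{thmmain}, it suffices to prove that $e_n(A_n)=o(\bar\eps)$.

Let $r=f-\widehat f$ be the residual of the pilot. We first show that, for $0<\|u\|\le1$,
\begin{equation}\label{eqmod}
\varpi(u):=\int_{[-1,2]^d}\E\big[(r(x+\bar hu)-r(x))^2\big]dx\lesssim\bar h^{2s}\mu(u),\qquad\mu(u)=\|u\|^d\log(\e/\|u\|).
\end{equation}
Only $\lesssim2^{jd}$ wavelets of level $j$ meet $[-2,3]^d$, and we discard all others. Put $a_j=2^j\bar h$. By Lemma~\ref{lempilot} and $2s\ge d$, the expected sum of the squared coefficients of level $j$ is
\[
\lesssim2^{jd}\min\{2^{-j},\bar h\}^{2s+d}\le\bar h^{2s}\min\{a_j^d,a_j^{-d}\}.
\]
We use \eqref{eqsobolev} for the levels with $a_j\|u\|\le1$ and orthonormality for the others. As $d\le2$, we have $\min\{1,y^2\}\le\min\{1,y^d\}$ for $y\ge0$. Hence
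\[
\varpi(u)\lesssim\bar h^{2s}\sum_j\min\{1,(a_j\|u\|)^d\}\min\{a_j^d,a_j^{-d}\}\lesssim\bar h^{2s}\mu(u),
\]
which is \eqref{eqmod}.

Let $p$ be a smooth probability density supported in the unit ball, and $p_n=\bar h^{-d}p(\cdot/\bar h)$. On the $n'$ observations not used by the pilot, we form the estimator
\[
A_n\widehat f+\frac1{n'(n'-1)}\sum_{i\ne i'}H(X^{(i)},X^{(i')}),\qquad H(x,y)=\frac{(r(x)-r(y))\,g(x)\,p_n(y-x)}{q(x)q(y)}.
\]
Given the pilot, its mean is $A_nf-\int r\,(g*p_n)\,dx$. The function
\[
(g*p_n)(y)=\e^{\im\kappa y_1}\int\chi(y-\bar hu)\,p(u)\,\e^{-\im\kappa\bar hu_1}du
\]
is supported in $[-2,3]^d$. Since $\kappa\bar h=n^{1/(2s)}$, repeated integration by parts in $u_1$ shows that it tends to zero uniformly, faster than any power of $n$. The mean squared bias is thus $o(\bar\eps^2)$, uniformly in $f\in\Ccal$.

Given the pilot, the variance of this U-statistic is at most a constant times $n^{-1}(\E|H_1|^2+\E|H_2|^2)+n^{-2}\E|H|^2$. Here $H_1$ and $H_2$ are the conditional expectations of $H$ given its first and second argument. We now also average over the pilot. Jensen's inequality gives $\E|H_1|^2+\E|H_2|^2\lesssim\int\varpi p\,du$, and a change of variables gives $\E|H|^2\lesssim n\int\varpi p^2du$. As $\bar h^{2s}/n=\bar\eps^2$, we conclude from \eqref{eqmod} that
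\[
\limsup_{n\to\infty}\frac{e_n(A_n)^2}{\bar\eps^2}\le C\int\mu\,(p+p^2)\,du,
\]
with $C$ independent of $p$.

Finally, let $0\le\vartheta\le1$ be smooth and nonzero, with compact support in $\{0<\|u\|<1\}$. Take $p=\vartheta/(N\mu)$ with $N=\int\vartheta/\mu\,du$. The right-hand side above is then $\lesssim1/N$. Since $1/\mu$ is not integrable at the origin, $N$ can be made arbitrarily large. \qed

\subsection{Proof of Theorem~\ref{thmkernel}}

The set $\Kcal$ is convex, and it is compact and metrizable under entrywise convergence. For $\Sigma\in\Kcal$ and a linear quantity $A'$, we define $\|A'\|_\Sigma$ as the limit over the restrictions of $\Sigma$ to increasing finite sets. By part 3 of Lemma~\ref{lemsine} and \eqref{eqtail}, the limit exists uniformly in $\Sigma$. Hence $\|A'\|_\Sigma^2$ is continuous and affine in $\Sigma$, and at most $4\|A'\|_\Ccal^2$. If $f\in\Ccal$ has coefficients $\theta$, then $\theta\theta^\top\in\Kcal$ and $\|A'\|_{\theta\theta^\top}=\|A'f\|$.

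Each $\Sigma\in\Kcal$ defines a kernel $k_\Sigma(x,y)=\sum_{\nu,\mu}\Sigma_{\nu\mu}\psi_\nu(x)\psi_\mu(y)$. Since $|\Sigma_{\nu\mu}|\le\tau_\nu\tau_\mu$, the series converges absolutely, $k_\Sigma(x,x)\lesssim\omega(x)^2$, and $k_\Sigma(\cdot,y)\in\spn\Ccal$.

Write $\delta_x$ for evaluation at $x$. For weights $g=(g_1,\dots,g_n)\in G^n$, let
\[
\Lcal(g,\Sigma)=\Big\|A-\sum_ig_i\delta_{X^{(i)}}\Big\|_\Sigma^2+n\lambda\sum_iw(X^{(i)})\|g_i\|^2.
\]
Define the positive definite matrix $\bm K=(k_\Sigma(X^{(i)},X^{(j)}))_{ij}+n\lambda\diag(w(X^{(i)}))$. Expanding the square gives
\[
\Lcal(g,\Sigma)=\|A\|_\Sigma^2-2\sum_i\langle g_i,Ak_\Sigma(\cdot,X^{(i)})\rangle+\sum_{i,j}\bm K_{ij}\langle g_i,g_j\rangle.
\]
The minimizer is $g^\Sigma_i=\sum_j(\bm K^{-1})_{ij}Ak_\Sigma(\cdot,X^{(j)})$. By the representer theorem, the solution of \eqref{eqKRR} with kernel $k_\Sigma$ satisfies $Af_{\bm X}=\sum_if(X^{(i)})g^\Sigma_i$.

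The function $\Sigma\mapsto\min_g\Lcal(g,\Sigma)$ is an infimum of continuous affine functions, and it is bounded by $4\|A\|_\Ccal^2$. By Fatou's lemma, $\Psi(\Sigma)=\E[\Lcal(g^\Sigma,\Sigma)]$ is upper semicontinuous. Let $\Sigma_0$ be a maximizer of $\Psi$, and take $k=k_{\Sigma_0}$.

Fix $f\in\Ccal$ with coefficients $\theta$. For $u\in(0,1)$, set $\Sigma_u=(1-u)\Sigma_0+u\theta\theta^\top$. Since $\Lcal$ is affine in $\Sigma$,
\[
\Psi(\Sigma_0)\ge\Psi(\Sigma_u)\ge(1-u)\Psi(\Sigma_0)+u\,\E\Big\|Af-\sum_if(X^{(i)})g_i^{\Sigma_u}\Big\|^2.
\]
So the last expectation is at most $\Psi(\Sigma_0)$. As $u\to0$, we have $g^{\Sigma_u}\to g^{\Sigma_0}$ for every sample. Fatou's lemma gives $\E\|Af-Af_{\bm X}\|^2\le\Psi(\Sigma_0)$.

It remains to bound $\Psi(\Sigma_0)$. Since $A\ne0$, some $A\psi_\nu$ is nonzero, and Lemma~\ref{lemtest} shows that $\rho_n(A)>0$. Choose a compactly supported $b$ whose objective in \eqref{eqrho} is at most $2\rho_n(A)^2$. The estimator \eqref{eqAb} has the form $\sum_if(X^{(i)})g_i^b$. The weights $g_i^b$ are square-integrable functions of $\bm X$ that do not depend on $\lambda$, and $g_i^b=0$ unless $X^{(i)}$ lies in a fixed compact set. Hence $C_b=n\,\E[\sum_iw(X^{(i)})\|g_i^b\|^2]$ is finite.

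For each sample, we apply the first inequality in part 3 of Lemma~\ref{lemsine} to $A-\sum_ig_i^b\delta_{X^{(i)}}$ and the finite restrictions of $\Sigma_0$. The payoff $F_Z\in\Ccal$ does not depend on the sample. Fubini's theorem, Fatou's lemma and Theorem~\ref{thmupper} therefore give
\[
\Psi(\Sigma_0)\le\E[\Lcal(g^b,\Sigma_0)]\le4\sup_{f\in\Ccal}\E\|Af-\widehat A_b\|^2+\lambda C_b\lesssim\rho_n(A)^2,
\]
as soon as $\lambda C_b\le\rho_n(A)^2$. \qed

\subsection{Proof of Corollary~\ref{corvalue}}

By \eqref{eqlevel} and dominated convergence, $A$ is a linear quantity. Let $m=d_t$ and define $\delta\le1$ by $\delta^{2s+m}=\bar\eps^2$. By Theorem~\ref{thmmain}, we have to show that $\rho_n(A)\asymp\delta^{s-|\alpha|}$. Let $\widetilde\Phi$ be the product of $\Phi$ and the Gaussian density of $X''$. Factors that depend on an empty set of variables are read as constants.

Choose a smooth compactly supported $K$ on $\R^m$ with integral one and vanishing moments of orders $1,\dots,R$. Put $K_\delta=\delta^{-m}K(\cdot/\delta)$ and $b(y)=\widetilde\Phi(y'')\,\partial^\alpha K_\delta(\cdot-y')$. Then $Bf=K_\delta*Af$. Taylor's formula and \eqref{eqlevel} give
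\[
\|A-B\|_\Ccal\lesssim\sum_{j\ge0}2^{-j(s-|\alpha|)}\min\{1,(2^j\delta)^{R-|\alpha|}\}\lesssim\delta^{s-|\alpha|}.
\]
Moreover, $\|b(y)\|^2\lesssim\delta^{-m-2|\alpha|}\e^{-\|y\|^2/4}$ and $\eps^2\le\bar\eps^2\omega^2q^{-1-2s/d}$. Since $\omega$ and $1/q$ grow at most exponentially,
\[
\int\eps^2\|b\|^2dy\lesssim\bar\eps^2\delta^{-m-2|\alpha|}=\delta^{2(s-|\alpha|)}.
\]

For the lower bound, choose a smooth compactly supported $\phi$ with $\int\phi\widetilde\Phi\,dx''\ne0$. Let $\chi_m$ be the analogue of $\chi$ on $\R^m$, and set
\[
u_l(x)=c\,\delta^s\chi_m(x'/\delta-3l)\,\phi(x''),\quad l\in\{0,\dots,\lfloor1/\delta\rfloor\}^m.
\]
These functions have disjoint supports in a fixed compact set, on which $\eps\asymp\bar\eps$. For small $c$ they satisfy the assumptions of Lemma~\ref{lemtest}, by \eqref{eqholder} and the choice of $\delta$. There are at least $\delta^{-m}$ of them, and $\|Au_l\|^2\gtrsim\delta^{2(s-|\alpha|)+m}$ for each. \qed

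\subsection{Proof of Corollary~\ref{cormaturity}}

Put $\delta=\max\{\sqrt{1-t},\bar h\}$. By Theorem~\ref{thmmain}, the claim is $\rho_n(A_t)\asymp\bar\eps\delta^{-d/2}$. Conditional expectations are contractions, so $\rho_n(A_t)$ is nondecreasing in $t$. The previous proof gives $\rho_n(A_0)\asymp\bar\eps$ and $\rho_n(A_1)\asymp n^{-s/d}=\bar\eps\bar h^{-d/2}$.

Let $\varphi_u$ be the density of $\xi_u$. For $t<1$, the choice $b(y)=\varphi_{1-t}(y-\xi_t)$ gives $B=A_t$ and
\[
\|b(y)\|^2\le\|\varphi_{1-t}\|_\infty\,\E_\Q[\varphi_{1-t}(y-\xi_t)]\le(1-t)^{-d/2}\varphi_1(y).
\]
Hence $\rho_n(A_t)\lesssim\bar\eps(1-t)^{-d/4}$. Together with $\rho_n(A_t)\le\rho_n(A_1)$, this is the upper bound.

For $t\le1/2$, the lower bound follows from $\rho_n(A_t)\ge\rho_n(A_0)$. For $t>1/2$, set
\[
u_l(x)=c\,\bar\eps\delta^{-d/2}\chi(x/\delta-3l),\quad l\in\{0,\dots,\lfloor1/\delta\rfloor\}^d.
\]
Since $\delta\ge\bar h$, we have $\bar\eps\delta^{-d/2}\le\delta^s$, so Lemma~\ref{lemtest} applies for small $c$. The variable $\xi_t$ lies in the cube $\delta(3l+[0,1]^d)$ with probability $\gtrsim\delta^d$. From any point of this cube, $\xi_1$ ends in it with probability $\gtrsim1$, because $\sqrt{1-t}\le\delta$. Thus $\|A_tu_l\|^2\gtrsim\bar\eps^2$. Summing over $l$ completes the proof. \qed

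\end{document}
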